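\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\bg}[1]{\boldsymbol{#1}}

\begin{document}

\title{No-Regret Caching with $O(\log\log T)$ Bits per File}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cache of capacity $C$ can achieve regret $O(\sqrt{CT})$ over $T$ adversarial requests by keeping a count or a weight of $O(\log T)$ bits for each file. Sampling or rounding shortens these numbers to $b$ bits, but the known guarantees then degrade exponentially, to $T2^{-O(b)}$. We show that this loss is avoidable. Our policy, Probe-and-Hedge (PH), needs only $O(\log\log T)$ bits per file on average to come within logarithmic factors of the optimal regret. Its request estimates are very noisy, but the fluctuations that cause the noise also earn it extra hits, which pay for the errors. When the cache holds a constant fraction of the $N$ files and $N^2\le T\le 2^{\sqrt N}/N$, we prove that the minimax regret is $\Theta(\sqrt{CT(1+(\log T)/b)})$ for every $b$ above a constant multiple of $\log\log T$. In the same regime, deterministic counters incur regret at least $T2^{-O(b)}$.
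\end{abstract}

\section{Introduction}\label{sec:intro}

A caching policy decides which files to store from a summary of past requests. The summary is consulted at every request and must reside in fast memory, so deployed policies such as TinyLFU~\cite{tinylfu} use counters that are only a few bits long.

Online learning provides policies that need no statistical model of the requests. Their performance is measured by the \emph{regret}, the number of hits lost with respect to the best static cache content. Regret $O(\sqrt{CT})$ is achievable for capacity $C$ and $T$ requests~\cite{paschos}, and this order is optimal~\cite{bhattacharjee}. Later work reduced the running time of such policies~\cite{sisalem,carra,nfpl2}. All of them store a number of $\Omega(\log T)$ bits for each file when the horizon is long.

Ben Mazziane, Faticanti, Neglia, and Alouf~\cite{nfpl} pointed out that a cache short of memory may only have approximate counters. They proved that Follow-the-Perturbed-Leader (FPL) keeps sublinear regret when it is fed bounded unbiased estimates, and called the resulting policy NFPL. Their analysis takes the estimator as given. We ask what is possible when the estimator and the policy are designed together: \emph{what is the smallest regret achievable with $b$ bits per file?}

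Existing techniques suggest an exponential dependence on $b$. Each bit saved by sampling halves the sampling rate, and each bit saved by rounding doubles the grid spacing. The closest result, due to Golovin et al.~\cite{golovin}, analyzes gradient descent with randomly rounded weights and has a regret term proportional to $T$ times the spacing. At $b=O(\log\log T)$, the length of a Morris counter~\cite{morris}, such guarantees are no better than $T/(\log T)^{O(1)}$.

Other work on memory does not settle the question. LFU-Lite~\cite{bura} keeps fewer counters, of full length, and assumes i.i.d.\ requests. For $n$ experts and $S$ bits, the optimal regret is $\sqrt{nT/S}$ up to polylogarithmic factors~\cite{srinivas,pengzhang,pengrubinstein}. Caching, however, corresponds to $n=\binom NC$, and our question concerns precisely the logarithmic factor in the memory.

We show that the true dependence on $b$ is an inverse square root. Our results are as follows.
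\begin{itemize}
\item We introduce the Probe-and-Hedge (PH) policy. With $b\gtrsim\log\log (NT)$ bits per file on average, where $N$ is the catalog size, its regret on any long request sequence is $O(\sqrt{CT\ln(eN/C)\,(1+\log (NT)/b)})$. The guarantee extends to the batched and sampled requests of~\cite{nfpl}.
\item We prove a lower bound that matches this rate up to a constant when $N=O(C)$. With half of the bits, the regret is thus only a constant factor larger.
\item We prove that deterministic counters do obey the exponential law. Noise in the estimates is therefore necessary for the saving.
\end{itemize}

Section~\ref{sec:background} sets up the model. Section~\ref{sec:policy} presents and analyzes PH, Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:conclusion} lists what remains open.

\section{System Description and Background}\label{sec:background}

\subsection{Caching with Bounded Memory: Model and Notation}

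The catalog has $N$ files, the capacity satisfies $1\le C\le N/2$, and there are $T\ge2$ time slots. We write $\log$ for the base-2 logarithm, $\bv r_{1:t}=\sum_{u\le t}\bv r_u$, and $|\bv r|$ for the vector of absolute values of $\bv r$.

{\noindent\bf Cache state}. A cache content is a vector in $\mathcal X=\{\bv x\in\{0,1\}^N:\sum_ix_i=C\}$, where $x_i=1$ means that file $i$ is stored. The content is chosen at the start of each slot and, as in~\cite{nfpl}, changing it is free. We denote by $y_{t,i}$ the probability that file $i$ is stored in slot $t$, given the memory of the policy.

{\noindent\bf Requests}. The request $\bv r_t$ is the indicator vector of a file, or zero if the slot is empty. The sequence is arbitrary but fixed in advance. Batches are treated in Section~\ref{ss:sampling}.

{\noindent\bf Memory}. A policy \emph{uses $S$ bits} if everything it carries from one slot to the next is a state $M_t$ with at most $2^S$ possible values. The cache content in slot $t$ is a function of $t$, $M_{t-1}$, and fresh random coins. The state $M_t$ is a function of $t$, $M_{t-1}$, $\bv r_t$, and fresh coins. Computation within a slot is not charged. The number of \emph{bits per file} is $b=S/N$. A policy that consults its previous cache content fits this model with one more bit per file.

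{\noindent\bf Regret}. The regret of a policy $\mathcal A$ is
\begin{equation*}
\mathcal R_T(\mathcal A)=\sup_{\bv r_1,\dots,\bv r_T}\ \max_{\bv x^*\in\mathcal X}\ \E\sum_{t=1}^T\ip{\bv r_t}{\bv x^*-\bv y_t}.
\end{equation*}

\begin{table}[t]
\centering
\begin{tabular}{|l|l|}
\hline
$N$, $C$, $T$ & catalog size, cache capacity, horizon\\
$S$, $b$ & bits in total, bits per file\\
$D$ & $C\ln(eN/C)$\\
$\rho$ & mean number of probes per file\\
$K$, $q$ & range and creation probability of a probe\\
$\bv s_t$, $\epsilon$ & levels, step size\\
$\bv x_t$, $\bv y_t$ & caching probabilities before and after hedging\\
$\bg\delta_t$ & centered request\\
$\bv k_t$, $\bv o_t$ & hidden positions, overflows\\
$\bv J_t$ & jumps reported by the probes\\
\hline
\end{tabular}
\caption{Main notation}
\end{table}

\subsection{Sampling Tools}

{\noindent\bf Systematic sampling}~\cite{madow}. Let $\bv y\in[0,1]^N$ have sum $C$. Cut $[0,C)$ into consecutive intervals of lengths $y_1,\dots,y_N$, draw $U$ uniformly from $[0,1)$, and store the files whose intervals meet $U+\mathbb Z$. This stores exactly $C$ files, and file $i$ with probability $y_i$. It is therefore enough for a policy to specify $\bv y_t$.

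{\noindent\bf Sample-and-hold}~\cite{gibbons,estan}. This technique starts a counter at a randomly chosen occurrence of an item and counts exactly from then on. It extends to streams with decrements~\cite{cohen}. Our probes are counters of this kind, with a bounded range and a sign. What is new is their use both to estimate and to recover the cost of the estimation error.

\section{Shortening the Counters}\label{sec:policy}

Section~\ref{ss:ph} describes the policy, Section~\ref{ss:analysis} bounds its regret and memory, and Section~\ref{ss:sampling} combines it with request sampling.

\subsection{Probe-and-Hedge (PH)}\label{ss:ph}

PH is given in Algorithm~\ref{alg:ph}, where $\sigma(z)=1/(1+e^{-z})$. It stores a short integer \emph{level} $s_{t,i}$ for each file. It also stores a shared pool of about $\rho N$ \emph{probes}. A probe is a pair $(i,c)$ made of a file and a long signed counter. The case to keep in mind is $\rho\approx b/\log T$.

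The levels determine base probabilities $\bv x_t$, as in Follow-the-Regularized-Leader with an entropic regularizer~\cite{hazan}. Each request is centered by subtracting the same random number $a_t$ from all coordinates. A probe adds up the centered requests of its file. It is dropped if its counter returns to zero. If the counter leaves $[-K,K]$ first, the probe is dropped and moves the level by one.

\begin{algorithm}[t]
\KwIn{$\rho\in(0,1/3]$; integer $K\in[1,T]$}
$q\gets\rho/K$;\ $\epsilon\gets\rho/5$;\ $\Lambda\gets\ln(NT)$;\ $\bv s_1\gets\bv 0$\\
Create each probe $(i,c)$ with $1\le c\le K$ independently with probability $q$\\
\For{$t=1,\dots,T$}{
Let $z_{t,i}=\epsilon s_{t,i}-\tau_t$ and $x_{t,i}=\sigma(z_{t,i})$, with $\tau_t$ such that $\sum_ix_{t,i}=C$\\
$v_{t,i}\gets x_{t,i}(1-x_{t,i})$;\ $\bg\mu_t\gets\bv v_t/\norm{\bv v_t}_1$\\
$h_{t,i}\gets\bv 1\{i\text{ has a probe with }c>0\}-\bv 1\{i\text{ has a probe with }c<0\}$\\
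Cache with probabilities $y_{t,i}=x_{t,i}+\frac12v_{t,i}\,(h_{t,i}-\ip{\bg\mu_t}{\bv h_t})$\label{line:hedge}\\
Observe $\bv r_t$; draw $a_t\sim\mathrm{Bernoulli}(\ip{\bg\mu_t}{\bv r_t})$\\
\For{each file $i$}{
$\delta_{t,i}\gets r_{t,i}-a_t$\\
Add $\delta_{t,i}$ to the counter of every probe of $i$\\
$J_{t,i}\gets\pm1$ if one of these counters is $\pm(K+1)$, and $0$ otherwise\\
Drop the probes of $i$ with $c\in\{0,\pm(K+1)\}$\\
If $\delta_{t,i}\ne0$, create $(i,\delta_{t,i})$ with probability $q$\\
$\beta_{t,i}\gets J_{t,i}$ if $|z_{t,i}|\le\Lambda$, and $-\mathrm{sign}(z_{t,i})$ otherwise\\
$s_{t+1,i}\gets s_{t,i}+\beta_{t,i}$
}}
\caption{Probe-and-Hedge (PH)}\label{alg:ph}
\end{algorithm}

The step size $\epsilon$ is of order $\rho$, far above the usual $\sqrt{C/T}$. The standard analysis of the levels therefore leaves an error term that can be of order $\epsilon T$. Line~\ref{line:hedge}, the \emph{hedge}, cancels it by favoring files with a positive probe and disfavoring files with a negative one. Informally, this bet loses almost nothing on a probe that returns to zero. It wins about $Kv_{t,i}/2$ hits on a probe that leaves $[-K,K]$, and only those probes contribute to the error term.

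The vector $\bv y_t$ is feasible. The corrections sum to zero, and each has absolute value at most $v_{t,i}\le\min\{x_{t,i},1-x_{t,i}\}$.

\subsection{Regret and Memory of PH}\label{ss:analysis}

Fix the request sequence and $\bv x^*\in\mathcal X$, and let $D=C\ln(eN/C)$. The analysis uses a \emph{hidden position} $k_{t,i}\in\{0,\dots,K\}$, which the policy does not store. It is defined by $k_{1,i}=K$ and
\begin{equation*}
k_{t+1,i}=\min\{K,\max\{0,\,k_{t,i}+\delta_{t,i}\}\}.
\end{equation*}
The \emph{overflow} $\bv o_t\in\{-1,0,1\}^N$ is the part removed by the truncation:
\begin{equation}\label{e:split}
\bg\delta_t=\bv o_t+(\bv k_{t+1}-\bv k_t).
\end{equation}
Let $\mathcal F_t$ be generated by $(a_u,\bv J_u)_{u<t}$. It determines $\bv s_t$, $\bv x_t$, $\bv v_t$, and $\bv k_t$. Let $\mathcal C(k)=\{k-K,\dots,k\}\setminus\{0\}$, a set of $K$ integers.

\begin{lemma}[Law of the probes]\label{l:probes}
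Given $\mathcal F_t$ and $a_t$, at the start of slot $t$ each pair $(i,c)$ with $c\in\mathcal C(k_{t,i})$ is a probe independently with probability $q$, and there are no other probes. Under the same conditioning,
\begin{equation}\label{e:means}
\E\bv J_t=q\,\bv o_t,\quad \E|\bv J_t|=q\,|\bv o_t|,\quad \E h_{t,i}=\varphi(k_{t,i}),
\end{equation}
where $\varphi(k)=(1-q)^{K-k}-(1-q)^k$.
\end{lemma}
\begin{IEEEproof}
The bias of the fresh coin $a_t$ is determined by $\mathcal F_t$, so conditioning on $a_t$ does not affect the probes. The claim holds at $t=1$. Assume it at $t$, and call the pairs in the statement cells.

The cells of a file with $\delta_{t,i}=0$ do not change. If $\delta_{t,i}=1$ and $k_{t,i}<K$, the cell at $-1$ is dropped and $J_{t,i}=o_{t,i}=0$. If $\delta_{t,i}=1$ and $k_{t,i}=K$, the cell at $K$ is dropped, $o_{t,i}=1$, and $J_{t,i}$ indicates whether that cell held a probe. In both cases the other cells move up by one and a cell with a fresh coin appears at $1$, which gives $\mathcal C(k_{t+1,i})$. The case $\delta_{t,i}=-1$ is symmetric.

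Thus $\bv J_t$ depends only on dropped cells, and revealing it leaves the law of the others unchanged. This proves the claim at $t+1$ and the first two identities. The third holds because $\mathcal C(k)$ has $k$ positive and $K-k$ negative elements.
\end{IEEEproof}

\begin{lemma}[Dynamics of the levels]\label{l:levels}
On every run, $|z_{t,i}|\le\Lambda+2\epsilon$ for all $t$ and $i$, and
\begin{align}
\norm{\bv x_{t+1}-\bv x_t}_1&\le4\epsilon\ip{\bv v_t}{|\bg\beta_t|},\label{e:move}\\
\sum_t\ip{\bv x^*-\bv x_t}{\bg\beta_t}&\le\frac D\epsilon+\epsilon\sum_t\ip{\bv v_t}{|\bg\beta_t|}.\label{e:ftrl}
\end{align}
\end{lemma}
\begin{IEEEproof}
Initially $|z_{1,i}|=\ln((N-C)/C)\le\Lambda$. Every level moves by at most one and $\sigma$ is increasing, so $|\tau_{t+1}-\tau_t|\le\epsilon$. Hence $z_{t,i}$ moves by at most $2\epsilon$, and it does not move outward when $|z_{t,i}|>\Lambda$. This gives the first claim.

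Since $|(\ln\sigma')'|\le1$, we have $\sigma'(z)\le2v_{t,i}$ whenever $|z-z_{t,i}|\le\epsilon$. Updating the levels with $\tau_t$ held fixed therefore moves $\bv x_t$ by at most $2\epsilon\ip{\bv v_t}{|\bg\beta_t|}$ in $\ell_1$ norm. Updating $\tau_t$ then moves all coordinates in the same direction until their sum is $C$ again, so it adds at most the same amount. This proves~\eqref{e:move}.

For~\eqref{e:ftrl}, let
\begin{equation*}
\Phi_t=\min_\tau\Big\{C\tau+\sum_i\ln\big(1+e^{\epsilon s_{t,i}-\tau}\big)\Big\}.
\end{equation*}
The minimum is attained at $\tau_t$. Using $\tau_t$ in $\Phi_{t+1}$ and expanding to second order gives
\begin{equation*}
\Phi_{t+1}\le\Phi_t+\epsilon\ip{\bv x_t}{\bg\beta_t}+\epsilon^2\ip{\bv v_t}{|\bg\beta_t|}.
\end{equation*}
The choice $\tau=\ln(N/C)$ shows that $\Phi_1\le D$. The inequality $\ln(1+e^z)\ge x_i^*z$ shows that $\Phi_{T+1}\ge\epsilon\ip{\bv x^*}{\bg\beta_{1:T}}$. Summing over $t$ completes the proof.
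\end{IEEEproof}

To bound the memory on every run, we limit the pool to $m=\lceil2\rho N+2\log T\rceil$ probes. If more are needed, PH stops and keeps an arbitrary cache content until the end.

\begin{theorem}[Regret and memory of PH]\label{th:upper}
For every $\rho\in(0,1/3]$, PH uses at most
\begin{equation}\label{e:bits}
N\Big\lceil\log\Big(\frac{10\ln(NT)}\rho+5\Big)\Big\rceil+m\lceil\log(3NT)\rceil+1
\end{equation}
bits. With $K=\lceil\sqrt{\rho^3T/(24D)}\,\rceil$, it satisfies
\begin{equation}\label{e:regret}
\mathcal R_T(\mathrm{PH})\le\sqrt{\frac{6DT}\rho}+\frac{6D}{\rho^2}+1.
\end{equation}
\end{theorem}
\begin{IEEEproof}
\emph{Memory.} Adding a constant to all levels does not change the policy, so we store $s_{t,i}-\min_js_{t,j}$. By Lemma~\ref{l:levels} this integer is at most $2\Lambda/\epsilon+4$. Each of the $m$ places in the pool has $2NK+1\le3NT$ possible values, and one bit records whether PH has stopped. All other quantities are recomputed within the slot. This gives~\eqref{e:bits}.

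Without the limit, Lemma~\ref{l:probes} shows that the number $X$ of probes at the start of a slot is binomial with mean $\rho N$. So $\E2^X\le e^{\rho N}$ and $\Pr(X>m)\le T^{-2}$. The limit thus matters with probability at most $1/T$ and adds at most $1$ to the regret. From now on we ignore it.

\emph{Decomposition.} By line~\ref{line:hedge},
\begin{equation*}
\ip{\bv r_t}{\bv y_t}=\ip{\bv r_t}{\bv x_t}+\frac12\sum_iv_{t,i}h_{t,i}\,(r_{t,i}-\ip{\bg\mu_t}{\bv r_t}).
\end{equation*}
The last factor equals $\E[\delta_{t,i}\mid\mathcal F_t]$, and the coordinates of $\bv x^*-\bv x_t$ sum to zero. By~\eqref{e:means}, the regret against $\bv x^*$ is therefore $A-G/2$, where
\begin{align*}
A&=\E\sum_t\ip{\bv x^*-\bv x_t}{\bg\delta_t},\\
G&=\E\sum_{t,i}v_{t,i}\,\varphi(k_{t,i})\,\delta_{t,i}.
\end{align*}
We bound both in terms of
\begin{gather*}
V=\E\sum_t\ip{\bv v_t}{|\bv o_t|},\qquad Q=\E\sum_t\ip{\bv v_t}{|\bg\beta_t|},\\
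P=\E\sum_t\norm{\bv x_{t+1}-\bv x_t}_1.
\end{gather*}
We also use summation by parts: if $\norm{\bg\psi_t}_\infty\le K/2$ for all $t$, then
\begin{multline}\label{e:abel}
\Big|\sum_{t\le T}\ip{\bv u_t}{\bg\psi_{t+1}-\bg\psi_t}\Big|\\
\le\frac K2\Big(2\max_t\norm{\bv u_t}_1+\sum_{t<T}\norm{\bv u_{t+1}-\bv u_t}_1\Big).
\end{multline}

\emph{Loss of the levels.} Suppose $z_{t,i}>\Lambda$. Then $1-x_{t,i}\le1/(NT)$ and $0\le J_{t,i}-\beta_{t,i}\le2$, so
\begin{equation*}
(x_i^*-x_{t,i})(J_{t,i}-\beta_{t,i})\le\frac2{NT},\qquad v_{t,i}\le\frac1{NT}.
\end{equation*}
The same bounds hold by symmetry if $z_{t,i}<-\Lambda$, and otherwise $\beta_{t,i}=J_{t,i}$. Together with \eqref{e:means}, \eqref{e:move}, and~\eqref{e:ftrl}, this yields
\begin{gather}
Q\le qV+1,\qquad P\le4\epsilon Q,\label{e:QP}\\
q\,\E\sum_t\ip{\bv x^*-\bv x_t}{\bv o_t}\le\frac D\epsilon+\epsilon Q+2.\nonumber
\end{gather}
For the other term in~\eqref{e:split}, apply~\eqref{e:abel} with $\bv u_t=\bv x^*-\bv x_t$ and $\psi_{t,i}=k_{t,i}-K/2$. We obtain
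\begin{equation}\label{e:A}
A\le\frac1q\Big(\frac D\epsilon+\epsilon Q+2\Big)+\frac K2(4C+P).
\end{equation}

\emph{Gain of the hedge.} Let $\kappa=1-(1-q)^K$. Then $4\epsilon\le1-e^{-\rho}\le\kappa\le\rho$. The function $\varphi$ increases from $\varphi(0)=-\kappa$ to $\varphi(K)=\kappa$ in steps of at most $2q$. Define
\begin{equation*}
\Psi(k)=\sum_{j=0}^{k-1}\frac{\varphi(j)+\varphi(j+1)}2,
\end{equation*}
so that $|\Psi|\le K\kappa\le K/2$. For all $t$ and $i$,
\begin{multline}\label{e:key}
\varphi(k_{t,i})\,\delta_{t,i}\ge\Psi(k_{t+1,i})-\Psi(k_{t,i})\\
+\kappa|o_{t,i}|-q|\delta_{t,i}|.
\end{multline}
Indeed, if $o_{t,i}\ne0$, the position does not move and the left side is $\kappa$. If the position moves, the increment of $\Psi$ differs from the left side by half a step of $\varphi$, hence by at most $q$. If $\delta_{t,i}=0$, both sides vanish.

Multiply~\eqref{e:key} by $v_{t,i}$ and sum. We have $\norm{\bv v_t}_1\le C$ and $\norm{\bv v_{t+1}-\bv v_t}_1\le\norm{\bv x_{t+1}-\bv x_t}_1$, so~\eqref{e:abel} controls the terms in $\Psi$. Moreover, by the choice of $a_t$,
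\begin{equation*}
\E[\ip{\bv v_t}{|\bg\delta_t|}\mid\mathcal F_t]\le2\ip{\bv v_t}{\bv r_t}\le\tfrac12\norm{\bv r_t}_1.
\end{equation*}
If $n\le T$ is the number of nonempty slots, it follows that
\begin{equation}\label{e:G}
G\ge\kappa V-\frac K2(2C+P)-\frac{qn}2.
\end{equation}

\emph{Cancellation.} By \eqref{e:A} and \eqref{e:G},
\begin{multline*}
A-\frac G2\le\frac D{q\epsilon}+\frac2q+\frac{5KC}2+\frac{qn}4\\
+\Big(\frac{\epsilon Q}q+\frac{3KP}4-\frac{\kappa V}2\Big).
\end{multline*}
Using \eqref{e:QP} and $3K\le1/q$, the bracket is at most
\begin{equation*}
\frac{2\epsilon Q}q-\frac{\kappa V}2\le\Big(2\epsilon-\frac\kappa2\Big)V+\frac{2\epsilon}q\le\frac{2\epsilon}q.
\end{equation*}
Since $2+2\epsilon+\frac52\rho C\le3C\le D/\rho$, we conclude that
\begin{equation}\label{e:untuned}
A-\frac G2\le\frac{6D}{q\rho}+\frac{qn}4=\frac{6DK}{\rho^2}+\frac{\rho n}{4K}.
\end{equation}
The stated value of $K$ gives~\eqref{e:regret}.
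\end{IEEEproof}

\begin{remark}
The vector $\bv J_t/q$ plays the role of the noisy request estimate of~\cite{nfpl}. It is unbiased for $\bv o_t$, and $\bv o_{1:t}$ is within $K$ per file of $\bv r_{1:t}$, up to a shift common to all files. Its nonzero entries have size about $\sqrt{\rho T/D}$, however, and the quantity $V$ that measures its variance can be linear in $T$. The proof never bounds $V$. It only uses that $V$ appears in~\eqref{e:G} with the opposite sign.
\end{remark}

\begin{corollary}[Regret with $b$ bits per file]\label{co:bits}
Let $L=\log(NT)$ and assume $N\ge L^2$. There is an absolute constant $c_0$ such that, for every $b\ge4\log L+c_0$, PH can be run with $b$ bits per file and has regret
\begin{equation*}
O\Big(\sqrt{DT\,(1+L/b)}+D\,(1+L/b)^2\Big).
\end{equation*}
\end{corollary}
\begin{IEEEproof}
Take $\rho=\min\{1/3,\,b/(8L)\}$. The first term of~\eqref{e:bits} is at most $2N\log L+O(N)$. The assumption forces $L\ge3$, so the second is at most $(2\rho N+2L+1)(L+3)\le bN/2+O(N)$. The total is at most $bN$ when $c_0$ is large enough.
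\end{IEEEproof}

\subsection{PH with Sampled Requests}\label{ss:sampling}

In~\cite{nfpl}, each slot carries a batch of $B$ requests. The cache sees either a uniform sample of fixed size (NFPL-Fix) or each request independently with probability $f$ (NFPL-Var). We pass to PH one request chosen uniformly from the sample, or an empty slot if there is none. A request is passed with probability $p=1$ in the first case and $p=1-(1-f)^B$ in the second.

\begin{corollary}[Regret of PH under sampling]
With $K=\lceil\sqrt{\rho^3pT/(24D)}\,\rceil$ and the memory~\eqref{e:bits}, the regret over $T$ batches is at most
\begin{equation*}
B\sqrt{\frac{6DT}{\rho p}}+\frac Bp\Big(\frac{6D}{\rho^2}+1\Big).
\end{equation*}
\end{corollary}
\begin{IEEEproof}
We argue as in~\cite[Thm.~1]{nfpl}. Let $\bv r_t$ count the requests of batch $t$. The vector passed to PH has mean $(p/B)\bv r_t$ and is independent of $\bv y_t$. So the regret against a fixed $\bv x^*$ is $B/p$ times the expected regret on the passed sequence. Condition on that sequence, apply~\eqref{e:untuned}, add $1$ for the limit on the pool, and use $\E n=pT$.
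\end{IEEEproof}

\section{Lower Bounds}\label{sec:lower}

Both bounds use only $2C$ files, which we name $(j,\xi)$ with $j\in\{1,\dots,C\}$ and $\xi=\pm1$. We call $j$ the \emph{pair} of the file.

\subsection{Randomized Counters}

For $\bg\theta\in[-\frac12,\frac12]^C$, draw the requests independently, with probability $(1+\xi\theta_j)/(2C)$ for file $(j,\xi)$. If request $t$ is $(j,\xi)$, the gradient of its log-likelihood is
\begin{equation*}
\bv Z_t=\frac{\xi}{1+\xi\theta_j}\,\bv e_j\in\mathbb R^C.
\end{equation*}
Given the pair $j$, its nonzero coordinate has mean zero and lies in an interval of length at most $8/3$. Also $\norm{\bv Z_t}_1\le2$ and $\E\norm{\bv Z_t}_2^2\le4/3$.

The next lemma limits how much of $\bv Z_{1:n}$ a small memory can retain. Charging the memory separately for each time scale is an idea of Braverman, Garg, and Woodruff~\cite{bgw}. They used it to show that computing majorities of fair coins with high probability takes logarithmically many bits per coin; see also~\cite{multipass}. We need a bound that remains sharp below that threshold.

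\begin{lemma}[Information retained by the memory]\label{l:info}
There is an absolute constant $T_0$ with the following property. Let $S\ge C$, $T\ge\max\{C^2,T_0\}$, and $g=\lfloor\frac12\log(T/C)\rfloor$. Consider a deterministic policy with $S$ bits, a slot $n\le T$, and a function $\bv w\in[-1,1]^C$ of $M_n$. For every $\bg\theta$,
\begin{equation*}
\E\ip{\bv w}{\bv Z_{1:n}}\le\Gamma:=\min\Big\{2\sqrt{CT},\ 8\sqrt{TS/g}\Big\}.
\end{equation*}
\end{lemma}
\begin{IEEEproof}
The first bound is the Cauchy--Schwarz inequality. For the second, let $\lambda=T/C$, so that $\lambda\ge\sqrt T$ and $CT\le\lambda^3$. Consider the $g$ scales $\ell=2^d\lceil C\lambda^{1/4}\rceil$ with $0\le d<g$. For $T_0$ large enough, all of them satisfy
\begin{equation}\label{e:scales}
\ell\ge3C\ln(CT),\qquad C\ell\le CT\lambda^{-1/4}\le TS/g.
\end{equation}

\emph{Choice of a scale.} For $2\ell\le t\le n$, let $W_t$ be the block of requests in slots $t-2\ell+1,\dots,t-\ell$. With information measured in nats, put
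\begin{align*}
I_\ell(t)&=I(M_t;W_t\mid M_{t-2\ell})\\
&=H(M_t\mid M_{t-2\ell})-H(M_t\mid M_{t-\ell}).
\end{align*}
The equality holds because $(M_{t-2\ell},W_t)$ determines $M_{t-\ell}$ and is independent of later requests. For fixed $t$, the sum over the scales with $2\ell\le t$ telescopes to at most $H(M_t)\le S$. We can therefore fix a scale with
\begin{equation}\label{e:cheap}
\sum_{t=2\ell}^nI_\ell(t)\le TS/g.
\end{equation}

\emph{One block.} Call $W_t$ balanced if no pair occurs in it more than $2\ell/C$ times. By the Chernoff bound and~\eqref{e:scales}, it is unbalanced with probability at most $Ce^{-\ell/(3C)}\le1/T$. Let $\bv U_t$ be the sum of the $\bv Z_u$ over the block if it is balanced, and zero otherwise. Conditioning on the pairs shows that $\E\bv U_t=\bv0$ and, by Hoeffding's lemma,
\begin{equation*}
\ln\E e^{\ip{\bg\omega}{\bv U_t}}\le\frac{2\ell}C\norm{\bg\omega}_2^2\quad\text{for all }\bg\omega\in\mathbb R^C.
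\end{equation*}
Let $\bv Y_t=\E[\bv U_t\mid M_{t-2\ell},M_t]$. We use the variational inequality $\E_\nu F\le\mathrm{KL}(\nu\|\nu_0)+\ln\E_{\nu_0}e^F$~\cite{blm}. Take for $\nu_0$ the law of $W_t$, for $\nu$ its law given the values of the two states, and $F=\ip{\bg\omega}{\bv U_t}$ with $\bg\omega=C\bv Y_t/(4\ell)$. This gives $\norm{\bv Y_t}_2^2\le(8\ell/C)\,\mathrm{KL}(\nu\|\nu_0)$. As $W_t$ is independent of $M_{t-2\ell}$, averaging yields
\begin{equation}\label{e:Y}
\E\norm{\bv Y_t}_2^2\le\frac{8\ell}C\,I_\ell(t).
\end{equation}

\emph{All blocks.} The vector $\bv w$ is a function of $M_t$ and of the requests after slot $t$, so $\E\ip{\bv w}{\bv U_t}=\E\ip{\bv w}{\bv Y_t}$. Given the first $t-2\ell$ requests, $\bv Y_t$ has mean $\E[\bv Y_t\mid M_{t-2\ell}]=\E\bv U_t=\bv0$. Hence the $\bv Y_t$ with $t$ in one residue class modulo $2\ell$ are orthogonal, and
\begin{equation*}
\E\Big\lVert\sum_t\bv Y_t\Big\rVert_2^2\le2\ell\sum_t\E\norm{\bv Y_t}_2^2\le\frac{16\ell^2TS}{Cg}
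\end{equation*}
by \eqref{e:cheap} and~\eqref{e:Y}. Since $\norm{\bv w}_2\le\sqrt C$,
\begin{equation}\label{e:main}
\frac1\ell\sum_{t=2\ell}^n\E\ip{\bv w}{\bv U_t}\le4\sqrt{TS/g}.
\end{equation}

\emph{Remainders.} Restoring the unbalanced blocks adds at most $\frac1\ell\cdot T\cdot2\ell\cdot\frac1T=2$ to~\eqref{e:main}. Every slot lies in at most $\ell$ blocks, and all but $3\ell$ slots lie in exactly $\ell$. What is left of $\bv Z_{1:n}$ is thus a combination of at most $3\ell$ of the $\bv Z_u$, with fixed coefficients in $[0,1]$. By the Cauchy--Schwarz inequality it contributes at most $2\sqrt{C\ell}$. By~\eqref{e:scales}, each remainder is at most $2\sqrt{TS/g}$.
\end{IEEEproof}

\begin{theorem}[Lower bound for all policies]\label{th:lower}
Let $S\ge C$ and $T\ge\max\{C^2,T_0\}$, with $T_0$ a large enough absolute constant. Every policy $\mathcal A$ that uses $S$ bits satisfies
\begin{equation*}
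\mathcal R_T(\mathcal A)\ge\frac1{300}\sqrt{CT\max\Big\{1,\frac{C\log T}S\Big\}}.
\end{equation*}
\end{theorem}
\begin{IEEEproof}
We have $\Gamma\ge C$, so $\gamma=C/(2\Gamma)\le1/2$. Draw $\bg\theta$ uniformly from $[-\gamma,\gamma]^C$. It suffices to bound the average regret for each value of the coins of the policy, so we may assume that the policy is deterministic.

Fix a slot $t$. Let $w_j$ be the indicator that $(j,1)$ is cached minus the indicator that $(j,-1)$ is cached; this is a function of $M_{t-1}$. The hit probability is at most $\frac12+\frac1{2C}\E\ip{\bg\theta}{\bv w}$. The static cache holding the likelier file of each pair has hit probability $\frac12+\frac1{2C}\E\norm{\bg\theta}_1=\frac12+\frac\gamma4$.

The derivative of $\E[w_j\mid\bg\theta]$ in $\theta_j$ is $\E[w_j(\bv Z_{1:t-1})_j\mid\bg\theta]$. We integrate by parts in each $\theta_j$, as in the proof of the van Trees inequality~\cite{gill}:
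\begin{equation*}
\E\ip{\bg\theta}{\bv w}=\E\sum_j\frac{\gamma^2-\theta_j^2}2\,w_j(\bv Z_{1:t-1})_j\le\frac{\gamma^2\Gamma}2=\frac{C\gamma}4.
\end{equation*}
The inequality is Lemma~\ref{l:info}, applied for each $\bg\theta$ to the vector with coordinates $(1-\theta_j^2/\gamma^2)w_j$.

Each slot therefore contributes at least $\gamma/8$, and the regret is at least $CT/(16\Gamma)$. For large $T_0$ we have $g\ge\frac15\log T$, and $128\sqrt5<300$ gives the claim.
\end{IEEEproof}

The term $\sqrt{CT}$ in Theorem~\ref{th:lower} is the known bound for unlimited memory~\cite{bhattacharjee}. The other term shows that PH makes the best possible use of its bits.

\begin{corollary}[Minimax regret]\label{co:minimax}
Fix $\alpha\ge2$. Let $2C\le N\le\alpha C$, $N^2\le T\le2^{\sqrt N}/N$, and $b\ge4\log\log(NT)+c_0$. The smallest regret of a policy with $b$ bits per file is
\begin{equation*}
\Theta\Bigg(\sqrt{CT\Big(1+\frac{\log T}b\Big)}\Bigg),
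\end{equation*}
with constants that depend only on $\alpha$.
\end{corollary}
\begin{IEEEproof}
Here $N\ge L^2$, $L=\Theta(\log T)$, $D=O(C)$, and $DL^2=O(\sqrt{CT})$. Corollary~\ref{co:bits} thus gives the upper bound. Theorem~\ref{th:lower} with $S=bN$ gives the lower bound for $T\ge T_0$. For $T<T_0$ the claimed order is constant, and a uniformly random first request followed by empty slots already forces regret $1/2$.
\end{IEEEproof}

\subsection{Deterministic Counters}

We say that a policy has \emph{deterministic counters} if its initial state and its state updates use no coins. It may still draw the cache content at random. Examples are FPL with fresh perturbations on top of any deterministic summary, and gradient descent with deterministic rounding. The next proof adapts the counting argument that Peng and Zhang~\cite{pengzhang} use against strongly adaptive adversaries.

\begin{theorem}[Lower bound for deterministic counters]\label{th:det}
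Every policy $\mathcal A$ with deterministic counters that uses $S$ bits satisfies
\begin{equation*}
\mathcal R_T(\mathcal A)\ge T\,2^{-S/C}/90.
\end{equation*}
\end{theorem}
\begin{IEEEproof}
For $\bg\pi\in[0,1]^C$, let $\bv x^{\bg\pi}$ give weight $\pi_j$ to $(j,1)$ and $1-\pi_j$ to $(j,-1)$. This vector is a convex combination of elements of $\mathcal X$. A slot and a state determine the caching probabilities $\bv y$. Define their \emph{gap} as the maximum of $x^{\bg\pi}_i-y_i$ over the $2C$ files. These differences have a nonnegative sum, so the gap is nonnegative.

Let $\eta=2^{-S/C}/(16e)$. If the gap is below $\eta$, the positive differences total at most $2C\eta$, and the negative ones total no more in absolute value. Then $\bg\pi$ lies in an $\ell_1$ ball of radius $4C\eta$ determined by $\bv y$, whose volume is $(8C\eta)^C/C!\le(8e\eta)^C$. For a given slot, the balls of the $2^S$ states have total volume at most $1/2$. By averaging, there is a $\bg\pi$ for which, in at least $T/2$ slots, every state has gap at least $\eta$.

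Fix this $\bg\pi$ and request in each slot a file that attains the gap. Since the counters are deterministic, this defines a fixed sequence. On it, $\bv x^{\bg\pi}$, and hence some element of $\mathcal X$, obtains at least $T\eta/2\ge T2^{-S/C}/90$ more hits than the policy in expectation.
\end{IEEEproof}

\begin{remark}
In the regime of Corollary~\ref{co:minimax} with $b=\Theta(\log\log T)$, deterministic counters have regret at least $T/(\log T)^{O(1)}$, while the optimum is $\Theta(\sqrt{CT\log T/\log\log T})$. The proof of Theorem~\ref{th:det} also applies to randomized counters if the adversary can read the memory. Some restriction on the adversary, such as the fixed request sequence used in Lemma~\ref{l:probes}, is therefore necessary.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have shown that $O(\log\log T)$ bits per file suffice for nearly optimal caching regret on arbitrary request sequences. For caches that hold a constant fraction of the catalog, we have determined the trade-off between bits and regret up to a constant. The saving requires noisy counters, and PH obtains it by placing bets on the same fluctuations that make its estimates noisy.

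Our results are asymptotic: we have not optimized the constants or the update time, and we have run no experiments. Two ranges remain open. For $N\gg C$, the upper and lower bounds differ by a factor that depends on $N/C$. For $b=o(\log\log T)$, Theorem~\ref{th:lower} still applies but the levels of PH no longer fit, and we do not know whether a constant number of bits per file allows regret $O(\sqrt{CT\log T})$.

\begin{thebibliography}{99}
\bibitem{tinylfu} G. Einziger, R. Friedman, and B. Manes, ``TinyLFU: A highly efficient cache admission policy,'' \emph{ACM Trans. Storage}, 2017.
\bibitem{paschos} G. S. Paschos, A. Destounis, L. Vigneri, and G. Iosifidis, ``Learning to cache with no regrets,'' in \emph{IEEE INFOCOM}, 2019.
\bibitem{bhattacharjee} R. Bhattacharjee, S. Banerjee, and A. Sinha, ``Fundamental limits on the regret of online network-caching,'' \emph{Proc. ACM Meas. Anal. Comput. Syst.}, 2020.
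\bibitem{sisalem} T. Si Salem, G. Neglia, and S. Ioannidis, ``No-regret caching via online mirror descent,'' arXiv:2101.12588, 2021.
\bibitem{carra} D. Carra and G. Neglia, ``An online gradient-based caching policy with logarithmic complexity and regret guarantees,'' arXiv:2405.01263, 2024.
\bibitem{nfpl2} Y. Ben Mazziane, F. Faticanti, S. Alouf, and G. Neglia, ``Efficient and optimal no-regret caching under partial observation,'' arXiv:2503.02758, 2025.
\bibitem{nfpl} Y. Ben Mazziane, F. Faticanti, G. Neglia, and S. Alouf, ``No-regret caching with noisy request estimates,'' arXiv:2309.02055, 2023.
\bibitem{golovin} D. Golovin, D. Sculley, H. B. McMahan, and M. Young, ``Large-scale learning with less RAM via randomization,'' in \emph{ICML}, 2013.
\bibitem{morris} R. Morris, ``Counting large numbers of events in small registers,'' \emph{Commun. ACM}, 1978.
\bibitem{bura} A. Bura, D. Rengarajan, D. Kalathil, S. Shakkottai, and J.-F. Chamberland, ``Learning to cache and caching to learn: Regret analysis of caching algorithms,'' \emph{IEEE/ACM Trans. Netw.}, 2022.
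\bibitem{srinivas} V. Srinivas, D. P. Woodruff, Z. Xu, and S. Zhou, ``Memory bounds for the experts problem,'' in \emph{STOC}, 2022.
\bibitem{pengzhang} B. Peng and F. Zhang, ``Online prediction in sub-linear space,'' in \emph{SODA}, 2023.
\bibitem{pengrubinstein} B. Peng and A. Rubinstein, ``Near optimal memory-regret tradeoff for online learning,'' in \emph{FOCS}, 2023.
\bibitem{madow} W. G. Madow, ``On the theory of systematic sampling, II,'' \emph{Ann. Math. Statist.}, 1949.
\bibitem{gibbons} P. B. Gibbons and Y. Matias, ``New sampling-based summary statistics for improving approximate query answers,'' in \emph{ACM SIGMOD}, 1998.
\bibitem{estan} C. Estan and G. Varghese, ``New directions in traffic measurement and accounting,'' in \emph{ACM SIGCOMM}, 2002.
\bibitem{cohen} E. Cohen, G. Cormode, and N. Duffield, ``Don't let the negatives bring you down: Sampling from streams of signed updates,'' in \emph{ACM SIGMETRICS}, 2012.
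\bibitem{hazan} E. Hazan, ``Introduction to online convex optimization,'' \emph{Found. Trends Optim.}, 2016.
\bibitem{bgw} M. Braverman, S. Garg, and D. P. Woodruff, ``The coin problem with applications to data streams,'' in \emph{FOCS}, 2020.
\bibitem{multipass} M. Braverman, S. Garg, Q. Li, S. Wang, D. P. Woodruff, and J. Zhang, ``A new information complexity measure for multi-pass streaming with applications,'' arXiv:2403.20283, 2024.
\bibitem{blm} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{gill} R. D. Gill and B. Y. Levit, ``Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound,'' \emph{Bernoulli}, 1995.
\end{thebibliography}

\end{document}
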